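\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\mlt}{{\rm mlt}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\SL}{\operatorname{SL}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\End}{\operatorname{End}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\fg}{{\mathfrak g}}
\newcommand{\fh}{{\mathfrak h}}
\newcommand{\fk}{{\mathfrak k}}
\newcommand{\fl}{{\mathfrak l}}
\newcommand{\fgl}{\mathfrak{gl}}
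\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fso}{\mathfrak{so}}
\newcommand{\fsp}{\mathfrak{sp}}

\title{Maximum likelihood estimation for self-adjoint group models via reflection functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derksen and Makam proved that in a matrix normal model, an almost surely bounded likelihood almost surely attains its maximum, as Drton, Kuriki and Hoff had conjectured. We study how far this extends among the real and complex Gaussian models defined by self-adjoint algebraic groups. A symplectic model in even dimension $n$ has boundedness threshold $2$ and existence threshold $n$, and we show that no self-adjoint group model of that dimension has a wider gap. Our main result concerns models whose isotypic components can be rescaled independently, a class that contains all irreducible models. For these, the implication can fail only if the sample size is odd and, unless the sample size is one, the group has a symplectic factor. We show by examples that each of these conditions is needed, and we find all pairs of thresholds that occur in this class. We also prove the implication, at every sample size, for any collection of independent matrices and tensors that share Kronecker factors. The proofs use reflection functors on the zero fiber of a moment map.
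\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A Maximum Likelihood Estimate (MLE) can fail to exist for two reasons. The likelihood may be unbounded, or it may have a finite supremum that no point of the model attains. One would like the second failure to be confined to exceptional data. Drton, Kuriki and Hoff \cite{DKH} conjectured that this is so for matrix normal models, and Derksen and Makam \cite{DM} proved it, using the dictionary between likelihood and invariant theory of Am\'endola, Kohn, Reichenbach and Seigal \cite{AKRS}.

The same conclusion holds for proportional covariance matrices \cite{DM}, for tensor normal models (Derksen, Makam and Walter \cite{DMW}), and for the model behind integrated principal components analysis, or iPCA (Franks and Makam \cite{FM}). All of these are Gaussian group models. The proofs use either the canonical decomposition for a quiver or castling transforms of a single tensor, and neither tool is available for a general group model. It is natural to ask whether these results are instances of one theorem, and where that theorem stops.

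\subsubsection*{\bf Summary of our main results}
For self-adjoint group models satisfying a scaling condition, we prove that the implication from boundedness to existence holds at every even sample size. It also holds at every sample size above one if the group has no symplectic factor. Examples show that none of these restrictions can be removed, and we determine exactly which pairs of thresholds occur for such models. For models built from shared Kronecker factors, we prove the implication at all sample sizes. This contains the four cases above.

\medskip
We refer to \cite{AKRS,DM} for the statistical background, and to \cite{PV} for the standard theorems of invariant theory that we quote by name.

\subsection{Gaussian group models}
Let $K=\R$ or $\C$, let $V=K^n$, and let $\PD_n$ be the cone of positive definite matrices over $K$. By a \emph{self-adjoint group} we mean a Zariski closed subgroup $G\subseteq\GL(V)$ that is closed under the adjoint $g\mapsto g^\dag$ and contains the nonzero scalars. Its Lie algebra $\fg$ is reductive. The associated \emph{self-adjoint group model} consists of the centered Gaussians with concentration matrix in
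$$
\M_G=\{g^\dag g\mid g\in G\}\subseteq\PD_n .
$$
For a sample $Y=(Y_1,\dots,Y_m)\in V^m$, an MLE is a maximizer on $\M_G$ of
$$
l_Y(\Psi)=\frac m2\log\det\Psi-\frac12\sum_{i=1}^m Y_i^\dag\Psi Y_i .
$$
``Almost surely'' refers to Lebesgue measure on $V^m$. Following \cite{DM}, we write $\mlt_b$ for the least sample size from which on $l_Y$ is almost surely bounded above, and $\mlt_e$ for the least sample size from which on an MLE almost surely exists.

\begin{definition}
A model has the \emph{DKH property at $m$} if, for $m$ samples, almost sure boundedness of $l_Y$ implies almost sure existence of an MLE.
\end{definition}

\begin{definition}
The model $\M_G$ is \emph{scale-closed} if $\fg$ contains the projection onto each isotypic component of $V$ as a representation of $[\fg,\fg]$. It has a \emph{symplectic factor} if $\fg$ (complexified when $K=\R$) has an ideal isomorphic to $\fsp_{2r}$ with $r\geq2$.
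\end{definition}

Thus a model is scale-closed if each of these isotypic components has a free scale parameter. This is automatic when the model is \emph{irreducible}, i.e., when $\fg$ acts irreducibly on $V$. Note that $\fsl_2$ does not count as a symplectic factor, while $\fso_5\cong\fsp_4$ does.

\subsection{Main results}

\begin{theorem}\label{thm:main}
A real or complex scale-closed self-adjoint group model has the DKH property at $m$ in each of the following cases:
\begin{enumerate}
\item $m$ is even;
\item $m\geq2$ and the model has no symplectic factor.
\end{enumerate}
\end{theorem}

Each restriction in Theorem~\ref{thm:main} is needed.

\begin{theorem}\label{thm:examples}
Over both $\R$ and $\C$, there are self-adjoint group models as follows.
\begin{enumerate}
\item For each even $n\geq 2$, an irreducible model on $K^n$ in which $l_Y$ is almost surely bounded if and only if $m\geq2$, and an MLE almost surely exists if and only if $m$ is even or $m\geq n$.
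\item A scale-closed model with no symplectic factor that fails the DKH property at $m=1$.
\item For each $r\geq2$, a model with no symplectic factor, which is not scale-closed, that fails the DKH property at every $m<r$.
\end{enumerate}
\end{theorem}

For instance, consider the model in part (1) with $n=8$. Almost surely, the likelihood is bounded for all $m\geq2$, an MLE exists for $m=2,4,6$, and no MLE exists for $m=3,5,7$. So one additional sample can destroy the MLE. The next theorem describes what remains of the equality $\mlt_b=\mlt_e$ of \cite[Corollary~1.4]{DM}.

\begin{theorem}\label{thm:thresholds}
Consider a real or complex self-adjoint group model on $K^n$.
\begin{enumerate}
\item If an MLE almost surely exists for $m$ samples, then the same is true for $m+2$ samples. If $m$ is odd, it is true for every larger sample size.
\item If $n\geq2$, then $\mlt_e-\mlt_b\leq n-2$. For even $n$, an irreducible model attains this bound.
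\item If the model is scale-closed, then the DKH property fails exactly at the odd $m$ with $\mlt_b\leq m<\mlt_e$.
\end{enumerate}
Moreover, integers $1\leq b\leq e$ occur as $(\mlt_b,\mlt_e)$ for a scale-closed model if and only if $e=b$ or $e$ is even.
\end{theorem}

Finally, fix dimensions $p_1,\dots,p_s$ and a finite list $\mathcal W$ of words in the letters $1,\dots,s$. Letters and words may repeat. The \emph{coupled Kronecker model} consists of the block diagonal concentration matrices
$$
c\bigoplus_{i_1\cdots i_k\in\mathcal W}\Psi_{i_1}\otimes\dots\otimes\Psi_{i_k},\qquad c>0,\quad \Psi_i\in\PD_{p_i}.
$$
One observation is a collection of independent matrices and tensors whose modes share covariance factors in an arbitrary pattern. This is the model of the Zariski closure of the image of $K^*\times\prod_i\GL_{p_i}$. The matrix normal, proportional covariance, tensor normal and iPCA models are special cases.

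\begin{theorem}\label{thm:kronecker}
Every real or complex coupled Kronecker model has the DKH property at every $m\geq1$. In particular, $\mlt_b=\mlt_e$ for these models.
\end{theorem}

\begin{remark}\label{rem:earlier}
The invariant theory behind Theorem~\ref{thm:examples}(1) is known. Anisimov \cite{Anisimov} points out that for $m\leq n$, the generic orbit of $\Sp_n$ on $(\C^n)^m$ is closed exactly when $m$ is even. He also proves that two copies of any effective action on an affine variety have generically closed orbits, provided that the group is semisimple and all its representations are self-dual. The difficulty in Theorem~\ref{thm:main} lies in representations that are not self-dual.

For a single irreducible representation of a simple group, either there is an open orbit or generic orbits are closed \cite[Corollary~4.4]{GG}. Generic stabilizers for irreducible representations of semisimple groups were classified in \cite{Elashvili}; see also \cite{SK}. Our theorems allow any number of simple factors and of irreducible summands, and we know of no classification in that generality. We use only a short list of representations of small index from \cite{AVE}.
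\end{remark}

\subsection{Organization}
In Section~\ref{sec:inv}, we show that a failure of the DKH property produces a nonzero slice representation with trivial determinant and no semi-invariants. Section~\ref{sec:index} studies such representations through the Dynkin index. In Section~\ref{sec:reflect}, we pass from $V^m$ to its cotangent space, where reflection functors shrink the group while keeping the slice. Section~\ref{sec:minimal} analyzes the case where no reflection is possible. The theorems above are proved in Sections~\ref{sec:dkh} and~\ref{sec:examples}.

\section{Invariant theory}\label{sec:inv}
Groups and representations in Sections~\ref{sec:inv}--\ref{sec:minimal} are complex and algebraic unless stated otherwise. We write $G^0$ for the identity component and $G_v$ for a stabilizer. A vector is \emph{semistable} if its orbit closure does not contain $0$, and \emph{polystable} if it is nonzero and its orbit is closed. A property holds \emph{generically} if it holds on a nonempty Zariski open set. For a representation $X$ of $G$, let $G_{\SL}$ be the identity component of the kernel of $\det_X$.

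\subsection{Likelihood and stability}
For a self-adjoint group $G$, let $G_\C$ be the identity component of its Zariski closure in $\GL_n(\C)$. This is a connected reductive group.

\begin{proposition}[\cite{AKRS,DM}]\label{prop:dictionary}
Consider $m$ samples in the model $\M_G$, and the action of $(G_\C)_{\SL}$ on $X=(\C^n)^m$.
\begin{itemize}
\item If $X$ is generically semistable, then $l_Y$ is almost surely bounded. Otherwise it is almost surely unbounded.
\item If $X$ is generically polystable, then an MLE almost surely exists. Otherwise it almost surely does not exist.
\end{itemize}
\end{proposition}

This combines the correspondence of \cite{AKRS}, as stated in \cite[Theorem~2.5, Remark~2.6]{DM}, with the constructibility of the two loci \cite[Corollary~2.15, Lemma~2.16]{DM} and the comparison of real and complex orbits \cite[Propositions~2.21, 2.23]{DM}.

\subsection{Closed orbits}
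By Matsushima's theorem, a closed orbit of a reductive group in an affine variety has reductive stabilizer. Popov \cite{Popov} proved a generic converse for semisimple groups. We need it for reductive groups acting with determinant one, so we include a proof. Recall that the trace form of a faithful representation is nondegenerate on the Lie algebra of every reductive subgroup.

\begin{lemma}\label{lem:popov}
Let a connected reductive group $L$ act linearly on $X$ with $\det_X=1$. If $L_w$ is reductive for generic $w$, then generic orbits are closed.
\end{lemma}

\begin{proof}
Let $d$ be the largest orbit dimension and put $r=\dim X-d$. Let $B^{-1}\in S^2\fl$ be the inverse of the trace form of a faithful representation, and let $\beta_w\in S^2X$ be its image under $y\mapsto yw$. Then $\beta_w\in S^2(\fl w)$. If $L_w$ is reductive, then $\beta_w$ has rank $\dim\fl w$.

The exterior power $\bigwedge^d\beta_w$ is a quadratic form on $\bigwedge^dX^*$, which is isomorphic to $\bigwedge^rX$ as an $L$-module because $\det_X=1$. We obtain an $L$-invariant polynomial $q(w,u)$ on $X\times\bigwedge^rX$, quadratic in $u$, that vanishes whenever $\dim Lw<d$. For generic $w$, we have $q(w,u_1\wedge\dots\wedge u_r)\neq0$ whenever the $u_j$ form a basis of $X/\fl w$.

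For a one-parameter subgroup $\lambda$, let $X_\lambda$ be the sum of its nonnegative weight spaces. Up to the action of $L$, there are finitely many such subspaces. Generic smoothness of the maps $L\times X_\lambda\to X$ shows that, for generic $w$, we have $\fl w+X_\lambda=X$ for every $\lambda$ with $w\in X_\lambda$.

Take such $w$ and $\lambda$, and let $w_0=\lim_{t\to0}\lambda(t)w$. Choose weight vectors $u_1,\dots,u_r\in X_\lambda$ that form a basis of $X/\fl w$. Their product $u$ has weight $c\geq0$, and
$$
0\neq q(w,u)=t^{2c}\,q(\lambda(t)w,u).
$$
Letting $t\to0$ gives $q(w_0,u)\neq0$. Hence $\dim Lw_0=d$, and so $w_0\in Lw$. By the Hilbert--Mumford criterion for closed orbits \cite{Birkes}, the orbit $Lw$ is closed.
\end{proof}

\subsection{Slices}
In this subsection, $G$ is connected reductive, $X\neq0$ is a representation, and some central element $\zeta\in\fg$ acts on $X$ as the identity. Semistability and polystability refer to $G_{\SL}$.

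\begin{definition}
A point $v\in X$ is \emph{admissible} if $H=G_v^0$ is reductive and contained in $G_{\SL}$. Its \emph{slice} $N_v$ is the sum of the nontrivial isotypic components of the $H$-module $X/\fg v$.
\end{definition}

\begin{definition}
A representation $N$ of a connected reductive group $H$ is \emph{barren} if $N\neq0$ and every semi-invariant polynomial on $N$ is constant. The second condition is equivalent to $\C[N]^{[H,H]}=\C$.
\end{definition}

\begin{proposition}\label{prop:slice}\leavevmode
\begin{enumerate}
\item $X$ is generically polystable if and only if it has an admissible point $v$ with $N_v=0$.
\item If $X$ is generically semistable but not generically polystable, then it has an admissible point with barren slice.
\end{enumerate}
\end{proposition}

\begin{proof}
We begin with two observations. First, every polystable point $v$ is admissible. Indeed, its stabilizer in $G_{\SL}$ is reductive, and some homogeneous $G_{\SL}$-invariant $f$ of positive degree has $f(v)\neq0$. If $(y+c\zeta)v=0$ with $y\in\operatorname{Lie}(G_{\SL})$, then differentiating $f$ gives $c=0$.

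Second, let $v$ be admissible, and let $S\supseteq N_v$ be an $H$-stable complement of $\fg v$. The map $G\times_HS\to X$ given by $[g,s]\mapsto g(v+s)$ is \'etale at $[1,0]$. Hence it is dominant, and
\begin{equation}\label{eq:stab}
G_{v+s}^0=H_s^0\quad\text{for all $s$ in a Zariski neighborhood of $0$ in $S$.}
\end{equation}

(1) If $N_v=0$, then $G_w^0$ is conjugate to $H$ for generic $w$, and Lemma~\ref{lem:popov} applies to $G_{\SL}$. Conversely, if $X$ is generically polystable, then a generic $v$ is admissible. By Rosenlicht's theorem, $(X/\fg v)^*$ is spanned by differentials of rational invariants. These are fixed by $G_v$, so $N_v=0$.

(2) The orbit closure of a semistable point contains a polystable point, so admissible points exist. Choose one with $\dim H$ minimal. Then $N_v\neq0$ by (1). Suppose $N_v$ has a homogeneous semi-invariant $f$ of positive degree. The affine $H$-variety $\{f\neq0\}$ contains a closed orbit $Hs$. The group $H_s^0$ is reductive, and it is smaller than $H$ because $s\neq0$ and $N_v^H=0$. After scaling $s$, equation \eqref{eq:stab} gives an admissible point with a smaller stabilizer, a contradiction.
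\end{proof}

\section{The Dynkin index and barren representations}\label{sec:index}
Let $\fk$ be a simple Lie algebra, with the invariant form for which long roots have squared length $2$. The \emph{index} of a representation $R$ is the integer defined by $\Tr_R(y^2)=\ind_\fk(R)\,(y,y)$. It is additive, unchanged by duality, and positive unless the action is trivial. It satisfies
$$
\ind_\fk(R\otimes W)=\dim W\cdot\ind_\fk R+\dim R\cdot\ind_\fk W .
$$
For a homomorphism $\fk\to\fk'$ of simple Lie algebras, there is an integer $\alpha\geq0$, its index, such that $\ind_\fk R=\alpha\ind_{\fk'}R$ for all representations $R$ of $\fk'$ \cite{Dynkin}. We put
$$
\delta_\fk(R)=\ind_\fk R-\ind_\fk\fk,
$$
and call $\fk$ \emph{deficient} on $R$ if $\delta_\fk(R)<0$.

Up to automorphisms of $\fk$, the nontrivial irreducible representations $R$ such that $\fk$ is deficient on $R\oplus R$ are the following. This is part of the table in \cite{AVE}.

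\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
$\fk$ & $\ind_\fk\fk$ & $R$, with its index in brackets\\ \hline
$\fsl_r$, $r\geq2$ & $2r$ & $\C^r$ $[1]$;\quad $\bigwedge^2\C^r$ for $r\geq4$ $[r-2]$\\
$\fsp_{2r}$, $r\geq2$ & $2r+2$ & $\C^{2r}$ $[1]$;\quad $\C^5$ for $r=2$ $[2]$\\
$\fso_r$, $r\geq7$ & $2r-4$ & $\C^r$ $[2]$;\quad (half-)spin for $r=7,\dots,12$ $[2,2,4,4,8,8]$\\
$G_2,F_4,E_6,E_7$ & $8,18,24,36$ & $\C^7,\C^{26},\C^{27},\C^{56}$ $[2,6,6,12]$
\end{tabular}
\end{center}

Adding up the indices in the table gives the next lemma.

\begin{lemma}\label{lem:table}
Let $\fk$ be deficient on $X$. Suppose that every nontrivial irreducible constituent of $X$ has multiplicity at least $2$, and that one of them has multiplicity at least $4$. Then, up to an automorphism of $\fk$, the nontrivial part of $X$ is one of the following:
\begin{enumerate}
\item a sum of copies of the standard representation of $\fsl_r$ and its dual, with $r\geq3$;
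\item a multiple of the standard representation of $\fsp_{2r}$ with $r\geq2$, or of $\fso_r$ with $r\geq7$;
\item four copies of the spin representation of $\fso_7$.
\end{enumerate}
\end{lemma}

The following lemma is in the spirit of the index criterion of \cite{AVE}.

\begin{lemma}\label{lem:deficient}
If $N$ is a barren representation of $H$, then some simple ideal of $\fh$ acts nontrivially on $N$ and is deficient on $N$.
\end{lemma}

\begin{proof}
Let $L$ be the image of $[H,H]$ in $\GL(N)$. It has no nontrivial characters and no nonconstant polynomial invariants, hence no nonconstant rational invariants. So it has a dense orbit $Lw$, which is not closed. By Lemma~\ref{lem:popov}, the group $L_w$ is not reductive, so $\fl_w$ contains a nilpotent $e\neq0$. Complete it to an $\fsl_2$-triple $(e,h,f)$ in $\fl$.

The surjection $\fl\to N$, $y\mapsto yw$, commutes with the action of $e$. Hence the rank of $e^j$ on $N$ is at most its rank on $\fl$. The inequality is strict for $j=1$, since $e\in[e,\fl]$ maps to zero. In every representation of $\fsl_2$ we have $\Tr(h^2)=\sum_{j\geq1}2j\operatorname{rank}(e^j)$, as one checks on irreducibles. Therefore
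$$
0>\Tr_N(h^2)-\Tr_\fl(h^2)=\sum_\fk\delta_\fk(N)\,(h_\fk,h_\fk),
$$
where $\fk$ runs over the simple ideals of $\fl$ and $h_\fk$ is the component of $h$. Since $(h_\fk,h_\fk)\geq0$, the lemma follows.
\end{proof}

We will use the following observation twice.

\begin{remark}\label{rem:det}
A barren representation has no summand $\Hom(A,E)\oplus\Hom(E,B)$ with $0<\dim A=\dim B\leq\dim E$. Indeed, the determinant of the composite $A\to E\to B$ would be a nonconstant semi-invariant.
\end{remark}

Let $\mathsf R(H)$ denote the representation ring of $H$.

\begin{lemma}\label{lem:dichotomy}
Let $m\geq2$, and let $N$ be a barren representation of $H$ with $N-N^*\in m\,\mathsf R(H)$. Let $\fk$ be a simple ideal of $\fh$ that acts nontrivially on $N$ and is deficient on $N$. Then one of the following holds:
\begin{enumerate}
\item[(i)] $\fk\cong\fsp_{2r}$ with $r\geq1$, and $\delta_\fk(N)$ is odd. If $r\leq2$, then $\delta_\fk(N)=-(2r+1)$.
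\item[(ii)] $\fk\cong\fsl_r$ with $r\geq3$, and the cubic form $\Tr_N(y^3)$ is nonzero on $\fk$.
\end{enumerate}
\end{lemma}

\begin{proof}
Decompose $N$ into irreducible $[H,H]$-modules $\tau$. None is trivial. No two summands are dual to each other, since their pairing would be an invariant. So a self-dual $\tau$ occurs at most once, and the multiplicity of any other $\tau$ is divisible by $m$.

Suppose $\tau$ is self-dual with highest weight $\lambda$. If $2\lambda$ is not a root, then the sum of unit vectors of weights $\lambda$ and $-\lambda$ has a closed orbit by the Kempf--Ness criterion (see \cite{DK}). This is impossible in $N$. So $2\lambda$ is a root, which means that $\tau$ is the standard representation of an ideal $\fsp_{2r}$ with $r\geq1$.

Every other $\tau$ has the form $R\otimes\tau'$, where $R$ is a $\fk$-module and $\tau'$ is a module for the remaining simple ideals. It contributes at least $2\dim\tau'$ copies of $R$. If $R$ is self-dual, then $\tau'$ is not, so $\dim\tau'\geq3$ and we get at least $6$ copies.

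Suppose that $\fk\cong\fsp_{2r}$ with $r\geq1$. By the table, the nontrivial part of $N$ is $\C^{2r}\otimes W$, and $w=\dim W<2r+2$. If $w$ were even, the Pfaffian of the induced element of $\bigwedge^2W$ would be a nonconstant semi-invariant. So $w$ is odd. Since $w=1$ or $w\geq6$, we obtain (i).

For any other $\fk$, all nontrivial $\fk$-constituents of $N$ have multiplicity at least $2$, and the self-dual ones have multiplicity at least $6$. Suppose that a self-dual one occurs. By Lemma~\ref{lem:table}, we have $\fk\cong\fso_r$ acting on $\C^r\otimes W$ with $\dim W<r-2$. The Gram determinant is then a nonconstant semi-invariant. So none occurs, and the table leaves three possibilities.

\begin{itemize}
\item $\fk\cong\fso_{10}$ with a half-spin constituent, or $\fk$ is of type $E_6$. By Lemma~\ref{lem:table}, all multiplicities are $2$ or $3$, so the other simple ideals act trivially on the nontrivial $\fk$-constituents. But $\fso_{10}$ has a quartic invariant on $\C^{16}\oplus\C^{16}$, and $E_6$ has a cubic invariant on $\C^{27}$ \cite{SK}. So this case is impossible.
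\item $\fk\cong\fsl_r$ with $r\geq5$, and (after an automorphism) $\bigwedge^2\C^r$ occurs $c>0$ times. Again the other simple ideals act trivially on the nontrivial $\fk$-constituents. So $\bigwedge^2(\C^r)^*$ does not occur. Neither does $(\C^r)^*$, since it would occur twice and give the invariant $\omega(\xi,\eta)$. If $\C^r$ occurs $a$ times, then $\Tr_N(y^3)=(a+(r-4)c)\Tr(y^3)$ is nonzero.
\item $\fk\cong\fsl_r$ with $r\geq3$, and only $\C^r$ and its dual occur, with multiplicities $a$ and $b$. Then $0<a+b<2r$, so $a\neq b$ by Remark~\ref{rem:det}. Hence $\Tr_N(y^3)=(a-b)\Tr(y^3)$ is nonzero.\qedhere
\end{itemize}
\end{proof}

\section{Reflection functors}\label{sec:reflect}
A castling transform simplifies a factor $\GL(U)$ that acts only on copies of $U$. It does not apply when both $U$ and $U^*$ occur. We avoid this difficulty by working in $X\oplus X^*$, where the distinction disappears. The operation we use is the reflection functor for preprojective algebras and quiver varieties \cite{CBH,Maffei}, with arbitrary groups at the other vertices. Passing to $X\oplus X^*$ loses the difference between a slice and its dual, so we carry the slice and its cubic trace along as extra data.

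\subsection{Block representations}
Consider a group
$$
G=\GL(U_1)\times\dots\times\GL(U_s)\times G_{s+1}\times\dots\times G_t\times T,
$$
where $T$ is a torus and $G_{s+1},\dots,G_t$ are connected simple groups not of type $A$. Put $\fg_i=\fsl(U_i)$ for $i\leq s$, and $\fg_i=\operatorname{Lie}(G_i)$ otherwise. The indices $i$ with $\fg_i\neq0$ are the \emph{nodes}. Let $V$ be a direct sum of \emph{blocks} $R_1\otimes\dots\otimes R_t\otimes\chi$, where $R_i$ is a representation of the $i$th factor and $\chi$ is a character of $T$. Blocks equal to zero are discarded.

\begin{definition}
The pair $(G,V)$ has \emph{Kronecker type} if $t=s$ and every $R_i$ is a (possibly empty) tensor product of copies of $U_i$ and $U_i^*$.

It has \emph{scaled type} if every $R_i$ is irreducible and, for $i\leq s$, every $R_i$ either has index at least $\dim U_i$, or is one of $\C$, $U_i$, $U_i^*$, $\bigwedge^2U_i$, $\bigwedge^2U_i^*$. The last two are allowed only if $\dim U_i\geq4$.
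\end{definition}

It matters here that the five listed representations are not twisted by powers of the determinant.

Fix $m\geq1$ and put $X=V^m$. Write $\delta_i=\delta_{\fg_i}(X)$, and call the node $i$ \emph{deficient} if $\delta_i<0$. A node $i\leq s$ is \emph{linear} if every $R_i$ is $\C$, $U_i$ or $U_i^*$. The moment map $\mu:X\oplus X^*\to\fg^*$ is given by $\mu(v,\xi)(y)=\xi(yv)$.

\begin{definition}\label{def:obstruction}
An \emph{obstruction} for $(G,V,m)$ consists of a point $x\in\mu^{-1}(0)$ such that $H=G_x^0$ is reductive, and a barren representation $N$ of $H$, satisfying:
\begin{enumerate}
\item[(O1)] $\det_N=1$, and $N-N^*\in m\,\mathsf R(H)$;
\item[(O2)] $N+N^*=X+X^*-2\fg+2\fh$ in $\mathsf R(H)$, up to a multiple of the trivial representation;
\item[(O3)] the function $\Tr_N(y^3)$ on $\fh$ is the restriction of a $G$-invariant polynomial on $\fg$.
\end{enumerate}
\end{definition}

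\begin{lemma}\label{lem:start}
If $v\in X$ is an admissible point with barren slice, then $x=(v,0)$ and $N=N_v$ form an obstruction.
\end{lemma}

\begin{proof}
As an $H$-module, $X=V^m$ is the direct sum of $\fg/\fh$, $N$ and a trivial module. Since $\fg$ and $\fh$ are self-dual, so is $\fg/\fh$. In particular, $\Tr(y)$ and $\Tr(y^3)$ vanish on it. All three conditions follow, using $H\subseteq G_{\SL}$ for the determinant.
\end{proof}

\subsection{Reducing a linear node}

\begin{proposition}\label{prop:reflect}
Let $(G,V)$ have Kronecker or scaled type. Suppose that $(G,V,m)$ has an obstruction and a deficient linear node. Then there is a pair $(G',V')$ of the same type, with the same factors $G_{s+1},\dots,G_t$ and with $\dim G'<\dim G$, such that $(G',V',m)$ has an obstruction.
\end{proposition}

\begin{proof}
Write $G=\GL(U)\times G_\circ$, where $\GL(U)$ is the factor in question. We may replace any block by its dual, provided that we replace the corresponding components $(v,\xi)$ of $x$ by $(\xi,-v)$. This preserves $X\oplus X^*$, the moment map and the type. So we may assume that
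$$
X=\Hom(W,U)\oplus X_\circ,
$$
where $W=W_0^m$ and $X_\circ$ are representations of $G_\circ$. Deficiency says that $\dim W<2\dim U$.

Write $x=(\phi,\psi,x_\circ)$ with $\phi:W\to U$ and $\psi:U\to W$. The $\fgl(U)$-component of the equation $\mu(x)=0$ is $\phi\psi=0$. The other components depend only on $\psi\phi$ and $x_\circ$. We obtain $(G',V')$ by replacing $U$ with a smaller space.

\medskip\noindent
{\bf Case 1: $\phi$ is surjective or $\psi$ is injective.} Suppose $\phi$ is surjective. Put $U'=\ker\phi$, so that $\dim U'<\dim U$. Let $\psi':U'\to W$ be the inclusion, and let $\phi':W\to U'$ be the map $\psi\phi$. Then $\phi'\psi'=0$ and $\psi'\phi'=\psi\phi$. Hence $x'=(\phi',\psi',x_\circ)$ is a zero of the new moment map.

Both $G_x$ and $G'_{x'}$ project isomorphically onto the subgroup of $G_\circ$ that fixes $x_\circ$, preserves $\ker\phi$ and commutes with $\psi\phi$. So we may keep $H$ and $N$, and (O1) is unchanged. We have $W\cong U\oplus U'$ as $H$-modules, and therefore
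$$
\Hom(W,U)+\Hom(U,W)-2\End(U)=\Hom(U',U)+\Hom(U,U')
$$
in $\mathsf R(H)$. The right side is symmetric in $U$ and $U'$, which gives (O2). The invariant polynomials on $\fg$ are generated by those on $\fg_\circ$ and the functions $\Tr_U(y^j)$. On $\fh$, the latter equal $\Tr_W(y^j)-\Tr_{U'}(y^j)$, which gives (O3).

If $\psi$ is injective, take $U'=W/\im\psi$, let $\phi'$ be the projection, and let $\psi'$ be induced by $\psi\phi$. The argument is the same.

\medskip\noindent
{\bf Case 2: $I=\im\phi\neq U$ and $E=\ker\psi\neq0$.} The ideal $\fh\cap\fgl(U)$ equals $\Hom(U/I,E)$. It is the Lie algebra of a normal subgroup of $H$, which is reductive, so the trace form is nondegenerate on it. This forces the pairing between $E$ and $(U/I)^*$ to be perfect. In other words, $U=I\oplus E$.

Replace $U$ by $I$, and let $x'=(\phi,\psi|_I,x_\circ)$. This is a zero of the new moment map, and $H=\GL(E)\times H'$ with $H'=(G'_{x'})^0$. The right side of (O2) equals
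\begin{equation}\label{eq:split}
(X'+X'^*-2\fg'+2\fh')+E\otimes(W-2I)^*+E^*\otimes(W-2I).
\end{equation}
Consequently $N=N'\oplus\Hom(A,E)\oplus\Hom(E,B)$ for some representations $N',A,B$ of $H'$, with
$$
\dim A+\dim B=\dim W-2\dim I<2\dim E .
$$
Since $\det_N$ is trivial on $\GL(E)$, we have $\dim A=\dim B$. Remark~\ref{rem:det} now gives $A=B=0$. So $N=N'$ is a barren representation of $H'$. Conditions (O1) and (O3) follow by restriction, and (O2) follows by taking $\GL(E)$-invariants in \eqref{eq:split}.
\end{proof}

\section{Minimal obstructions}\label{sec:minimal}
The goal of this section is the following result.

\begin{theorem}\label{thm:no-obstruction}
There is no obstruction for $(G,V,m)$ in any of the following cases:
\begin{enumerate}
\item $(G,V)$ has Kronecker type;
\item $(G,V)$ has scaled type and $m$ is even;
\item $(G,V)$ has scaled type, $m\geq2$, and no $\fg_i$ is isomorphic to $\fsp_{2r}$ with $r\geq2$.
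\end{enumerate}
\end{theorem}

Suppose that $(x,N)$ is an obstruction. By Proposition~\ref{prop:reflect}, we may and do assume for the rest of the section that \emph{no deficient node is linear}. By Lemma~\ref{lem:deficient}, we can fix a simple ideal $\fk\subseteq\fh$ that acts nontrivially on $N$ and is deficient on $N$. Let $\alpha_i\geq0$ be the index of the projection $\fk\to\fg_i$. Taking indices in (O2) gives
\begin{equation}\label{eq:index}
0>\delta_\fk(N)=\ind_\fk X-\ind_\fk\fg=\sum_i\alpha_i\delta_i .
\end{equation}

\subsection{Reduction to one node}
Deficient nodes that are not linear cannot be reflected. The next lemma shows that, if $\fk$ is spread over several nodes, their negative contributions to \eqref{eq:index} are outweighed by the nodes that share a block with them.

\begin{lemma}\label{lem:one-node}
If $(G,V)$ has scaled type and $m\geq2$, then $\fk\subseteq\fg_i$ for some node $i$.
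\end{lemma}

\begin{proof}
Suppose not. Then $\fk\cap\fg_i=0$ for every $i$, so $\fk$ commutes with the ideal $\fh\cap\fg_i$ of $\fh$. Let $D$ be the set of deficient nodes with $\alpha_i>0$. For $i\in D$, let $X_i\subseteq X$ be the sum of the nontrivial $\fg_i$-isotypic components, and let $x_i$ be the component of $x$ in $X_i\oplus X_i^*$.

\medskip\noindent
{\bf Step 1: the shape of $X_i$.} The algebra $\fk$ acts on the multiplicity spaces of $X_i$ through the other nodes. This action is nontrivial. Otherwise, the $\fg_i$-component of each $y\in\fk$ would annihilate $x$, and so would lie in $\fh\cap\fg_i$. It would then commute with $\fk$, and the image of $\fk$ in $\fg_i$ would be abelian, contrary to $\alpha_i>0$.

So some multiplicity is at least $2m\geq4$, and Lemma~\ref{lem:table} applies. Its first case is excluded because the node is not linear. Hence $X_i=R\otimes W$, where $R$ is a standard symplectic or orthogonal representation, or the spin representation of $\fso_7$. Here $W=W_0^m$ has dimension $w\geq4$, and $\fk$ acts nontrivially on $W$.

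\medskip\noindent
{\bf Step 2: a lower bound.} We claim that
\begin{equation}\label{eq:surplus}
\ind_\fk X_i-\ind_\fk\fg_i=\alpha_i\delta_i+\dim R\cdot\ind_\fk W\ \geq\ \frac w2\,\ind_\fk W .
\end{equation}
We use the following fact. If a $\fk$-submodule $L\subseteq Z\oplus Z^*$ is isotropic for an invariant nondegenerate symmetric or skew form, then $\ind_\fk L\leq\ind_\fk Z$. This holds because $L\subseteq L^\perp$ and $(Z\oplus Z^*)/L^\perp\cong L^*$.

Suppose that $R$ is standard. View $x_i$ as a $\fk$-equivariant map $\theta:R\to W\oplus W^*$. The $\fg_i$-component of $\mu(x)=0$ says that $\im\theta$ is isotropic for the natural form on $W\oplus W^*$. This is the symmetric form if $R$ is symplectic, and the skew form if $R$ is orthogonal.

The algebra $\fh\cap\fg_i$ contains $S^2(\ker\theta)$ in the symplectic case and $\bigwedge^2(\ker\theta)$ in the orthogonal case, so $\fk$ acts trivially on this space. In the orthogonal case, deficiency gives $\dim\ker\theta\geq\dim R-w\geq3$. In both cases it follows that $\fk$ acts trivially on $\ker\theta$. Therefore
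$$
\ind_\fk R=\ind_\fk(\im\theta)\leq\ind_\fk W.
$$
By the table, $\alpha_i\delta_i=(w-\dim R\mp2)\ind_\fk R$, with the minus sign in the symplectic case. The coefficient is negative, so the left side of \eqref{eq:surplus} is at least $(w-2)\ind_\fk W$. This proves the claim, as $w\geq4$.

Suppose that $R$ is the spin representation of $\fso_7$. Then $w=4$, $\dim W_0=2$, $\fk\cong\fsl_2$ and $\ind_\fk W=2$. The claim reads $16-2\alpha_i\geq4$. The subspace $\fg_i\cdot x_i\cong\fg_i/(\fh\cap\fg_i)$ is isotropic for the symplectic form on $X_i\oplus X_i^*$, and it has the same $\fk$-index as $\fg_i$. Hence $16-2\alpha_i\geq0$. The possible indices of $\fsl_2$ in $\fso_7$ are $1,2,3,4,10,28$, corresponding to the partitions $(2^2,1^3)$, $(3,1^4)$, $(3,2^2)$, $(3^2,1)$, $(5,1^2)$, $(7)$. So $\alpha_i\leq4$, and the claim follows.

\medskip\noindent
{\bf Step 3: summing up.} Let $J_i$ be the set of nodes $j\neq i$ that act nontrivially on $W$. Then $\bigoplus_{j\in J_i}\fg_j$ embeds in $\End(W_0)$, so
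$$
\sum_{j\in J_i}\ind_\fk\fg_j\leq2\dim W_0\cdot\ind_\fk W_0=\frac{2w}{m^2}\ind_\fk W\leq\frac w2\ind_\fk W .
$$
Together with \eqref{eq:surplus}, this gives
\begin{equation}\label{eq:neighbors}
\ind_\fk X_i\geq\ind_\fk\fg_i+\sum_{j\in J_i}\ind_\fk\fg_j\qquad(i\in D).
\end{equation}

Two deficient nodes $i\neq j$ cannot both act nontrivially on one block. Indeed, if they did and $\dim R_i\leq\dim R_j$, then
$$
\ind_{\fg_i}X\geq2\dim R_j\cdot\ind_{\fg_i}R_i\geq\ind_{\fg_i}\End(R_i)\geq\ind_{\fg_i}\fg_i.
$$
So we can write $X=X'\oplus\bigoplus_{i\in D}X_i$. A node $j$ outside $D\cup\bigcup_{i\in D}J_i$ acts only on $X'$, and it has $\alpha_j\delta_j\geq0$. Hence $\ind_\fk X'$ is at least the sum of $\ind_\fk\fg_j$ over these nodes. Adding \eqref{eq:neighbors} over $i\in D$, we get $\ind_\fk X\geq\ind_\fk\fg$. This contradicts \eqref{eq:index}.
\end{proof}

\subsection{Nodes of type $A$}

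\begin{lemma}\label{lem:typeA}
If $(G,V)$ has scaled type and $m\geq2$, then $\fk$ is not contained in $\fg_i$ for any node $i\leq s$.
\end{lemma}

\begin{proof}
Suppose that $\fk\subseteq\fg_i=\fsl(U)$. Then $\delta_\fk(N)=\alpha\delta_i$ with $\alpha=\ind_\fk U$. So the node is deficient, and hence not linear. As a $\GL(U)$-module, $X$ is a sum of copies of $\C$, $U$, $\bigwedge^2U$ and their duals. An exterior square occurs, and $\dim U\geq4$.

If $\delta_i$ is odd, then $m\geq3$ and $\ind_{\fg_i}V$ are both odd. Since $\dim U-2\leq\ind_{\fg_i}V<\frac2m\dim U$, we conclude that
\begin{equation}\label{eq:odd}
\delta_i\text{ odd}\quad\Longrightarrow\quad m=3,\quad\dim U=5,\quad\delta_i=-1 .
\end{equation}

Suppose that we are in case (i) of Lemma~\ref{lem:dichotomy}. Then $\delta_i$ is odd, so $\fk\cong\fsp_{2r}$ lies in $\fsl_5$. Hence $r\leq2$ and $\alpha=2r+1$. But a nontrivial five-dimensional representation has index $1,2,4,5,10$ or $20$ for $\fsl_2$, and index $1$ or $2$ for $\fsp_4$. So this case is impossible.

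Thus we are in case (ii), and $\fk=\fsl(E)$ with $r=\dim E\geq3$. We claim that $U$ is a sum of copies of $\C$, $E$ and $E^*$. This is clear if $\dim U=5$. Otherwise $\delta_i\leq-2$ by \eqref{eq:odd}, so $2\alpha\leq-\delta_\fk(N)<2r$. By the table, the claim can fail only if $r\geq4$ and $U$ has exactly one further summand, which we may take to be $\bigwedge^2E$.

In that event, $\fgl(U)$ contains the irreducible $\fk$-module with highest weight $\omega_2+\omega_{r-2}$. On the other hand, $\bigwedge^2(\bigwedge^2E)$ is irreducible with highest weight $\omega_1+\omega_3$. Together with Pieri's rule, this shows that every highest weight in $X\oplus X^*\oplus\fh$ is zero, or fundamental, or involves $\omega_1$ or $\omega_{r-1}$. So the right side of (O2) contains a nontrivial irreducible with negative multiplicity. This contradiction proves the claim.

By the claim, the inclusion $\fk\subseteq\fsl(U)$ extends to a homomorphism $\GL(E)\to\GL(U)$ under which $U$ is a sum of copies of $\C$, $E$ and $E^*$. The nontrivial $\GL(E)$-constituents of $X\oplus X^*$ are among
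$$
E,\quad E^*,\quad{\textstyle\bigwedge^2}E,\quad{\textstyle\bigwedge^2}E^*,\quad S^2E,\quad S^2E^*,\quad\fsl(E).
$$
None of these has a nonzero $\fk$-invariant, because $r\geq3$. Since $\fk$ annihilates $x$, the whole group $\GL(E)$ fixes $x$, and so it maps into $H$.

By (O2), the nontrivial $\GL(E)$-constituents of $N$ belong to the same list. Since $\ind_\fk N<2r$, the module $\fsl(E)$ does not occur. The symmetric squares have index $r+2$, so their multiplicities add up to at most one. These multiplicities are congruent modulo $m$ by (O1), so both vanish.

Let $a,b,c,d$ be the multiplicities in $N$ of the first four modules in the list. The condition $\det_N=1$ and the nonvanishing of the cubic trace give
$$
(a-b)+(r-1)(c-d)=0,\qquad(a-b)+(r-4)(c-d)\neq0 .
$$
So $c\neq d$. By (O1) we have $|c-d|\geq2$, and hence $|a-b|\geq2(r-1)$. Therefore
$$
\ind_\fk N=a+b+(r-2)(c+d)\geq4r-6\geq2r,
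$$
which contradicts deficiency.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no-obstruction}]
A tensor product of two or more copies of $U_i$ and $U_i^*$ has index at least $2\dim U_i$. So in Kronecker type every deficient node is linear. By our assumption there are then no deficient nodes, which contradicts \eqref{eq:index}.

In cases (2) and (3), Lemmas~\ref{lem:one-node} and~\ref{lem:typeA} give $\fk\subseteq\fg_i$ with $\fg_i$ not of type $A$. Such a simple Lie algebra has no nonzero invariant cubic form. By (O3), the form $\Tr_N(y^3)$ vanishes on $\fk$. So Lemma~\ref{lem:dichotomy} shows that $\delta_\fk(N)=\alpha_i\delta_i$ is odd.

Hence $\delta_i=m\ind_{\fg_i}V-\ind_{\fg_i}\fg_i$ is odd and negative. The adjoint representation has even index. So $m$ is odd, and $V$ has a $\fg_i$-constituent of odd index, which appears in the table. Outside type $A$, the only such entry is the standard representation of $\fsp_{2r}$ with $r\geq2$. This contradicts the hypothesis in both cases.
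\end{proof}

\section{Scale-closed models and coupled Kronecker models}\label{sec:dkh}
Suppose that the model $\M_G$ fails the DKH property at $m$. Suppose also that $G_\C$ is the image of a group $\widetilde G$ such that $(\widetilde G,\C^n)$ has Kronecker or scaled type. Then Proposition~\ref{prop:dictionary}, Proposition~\ref{prop:slice}(2) and Lemma~\ref{lem:start} produce an obstruction for $(\widetilde G,\C^n,m)$. In view of Theorem~\ref{thm:no-obstruction}, it remains only to construct $\widetilde G$.

\begin{proof}[Proof of Theorem~\ref{thm:kronecker}]
For either field, take $\widetilde G=\GL_1(\C)\times\prod_i\GL_{p_i}(\C)$, where the first factor acts by scalars. This gives a pair of Kronecker type.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $K=\C$]
The group $G_\C$ is the image of a product $\prod_{i\leq s}\SL(U_i)\times\prod_{i>s}G_i\times T$ with the same Lie algebra, where the $G_i$ are not of type $A$. Decompose $V$ into irreducible representations of this product.

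For each irreducible representation of $\SL(U_i)$, fix an extension to $\GL(U_i)$. Whenever possible, choose the first suitable entry of the list $\C$, $U_i$, $U_i^*$, $\bigwedge^2U_i$, $\bigwedge^2U_i^*$. All other irreducibles have index at least $\dim U_i$, by the table. This gives a pair $(\widetilde G,V)$ of scaled type.

The center of $\GL(U_i)$ acts by a scalar on each $[\fg,\fg]$-isotypic component of $V$. Since the model is scale-closed, the image of $\widetilde G$ is still $G_\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $K=\R$]
A real $[\fg,\fg]$-isotypic component, with projection $P$, may split into two components after complexification. The two projections are then $(P\pm\sqrt{-1}J)/2$. Here $J$ is a skew-symmetric operator with $J^2=-P$ that lies in the center of the commutant of $[\fg,\fg]$. In particular, $J$ commutes with $\fg$.

Replace $G$ by the Zariski closure of the group generated by $\exp(\fg)$ and the circles $\exp(\R J)$. This is a self-adjoint group with Lie algebra $\fg+\sum\R J$. By the Cartan decomposition, the model of a self-adjoint group consists of the exponentials of the symmetric elements of its Lie algebra. So the model has not changed, and neither have the simple factors. The Lie algebra of the new group $G_\C$ contains all the complex isotypic projections, and the construction for $K=\C$ applies to it.
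\end{proof}

\section{Examples and maximum likelihood thresholds}\label{sec:examples}
By Proposition~\ref{prop:dictionary}, all orbit computations in this section can be done over $\C$.

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
(1) Let $G$ be the group of similitudes of the standard symplectic form $\omega$ on $K^n$. Then $(G_\C)_{\SL}=\Sp_n$. We recall the computation mentioned in Remark~\ref{rem:earlier}. The group $\Sp_n$ is transitive on nonzero vectors, so no point is semistable for $m=1$. For $m\geq2$, the function $\omega(Y_1,Y_2)$ is a nonconstant invariant, so generic points are semistable.

Let $L$ be the span of a generic sample. If $m\geq n$, the stabilizer is trivial. If $m<n$ is even, then $L$ is nondegenerate and the stabilizer is $\Sp(L^\perp)$. In both cases Lemma~\ref{lem:popov} gives generic polystability.

If $m<n$ is odd, then $L=L_0\oplus\C u$, where $L_0$ is nondegenerate and $u\in L_0^\perp$. A one-parameter subgroup of $\Sp(L_0^\perp)$ sends $u$ to $0$ while fixing $L_0$. The limit of the sample has rank $m-1$, so the orbit is not closed.

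(2) Let $V=\bigwedge^2K^4\oplus(K^4)^3$. Let $G$ be the Zariski closure of the group generated by $\SL_4$ and the independent scalings of these two summands. The model is scale-closed and has no symplectic factor.

An infinitesimal scaling $(a,b)$ has trace $6a+12b$. So the function $\eta\wedge v_1\wedge v_2$ of $(\eta,v_1,v_2,v_3)\in V$, which has weight $a+2b$, is invariant under $(G_\C)_{\SL}$. Hence a single sample is generically semistable. Its stabilizer in $\SL_4$ is the subgroup of a symplectic group that fixes a hyperplane pointwise. This is a one-dimensional unipotent group, and it is normal in the full stabilizer. By Matsushima's theorem, the orbit is not closed.

(3) Let $G=\{\operatorname{diag}(A,c)\mid A\in\GL_r,\ \det A=c^r\}$ act on $K^r\oplus K$. Then $(G_\C)_{\SL}=\SL_r$. The last coordinate is invariant, so generic samples are semistable for every $m$. For $m<r$, the group $\SL_r$ has a dense orbit on $(\C^r)^m$, so generic orbits are not closed.
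\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresholds}]
In parts (1) and (2), we write $G$ for $G_\C$ and $V$ for $\C^n$.

(1) By Proposition~\ref{prop:slice}(1), there is an admissible point $v\in V^m$ with $N_v=0$. Let $H=G_v^0$. As an $H$-module, $V^m$ is the sum of $\fg/\fh$ and a trivial module, so it has an invariant nondegenerate symmetric form. Thus $V$ is self-dual as an $H$-module, and every symplectic irreducible occurs in $V^m$ with even multiplicity. It follows that $V^j$ is an orthogonal $H$-module for $j=2$, and for every $j\geq1$ if $m$ is odd.

By a theorem of Luna \cite{Luna}, an orthogonal representation of a reductive group has generically closed orbits. So for generic $w\in V^j$, the group $H_w^0$ is reductive. It acts trivially on $V^j/\fh w$ by Rosenlicht's theorem, as in the proof of Proposition~\ref{prop:slice}. Since $G_{(v,w)}^0=H_w^0$, the point $(v,w)$ is admissible. The exact sequence
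$$
0\to V^j/\fh w\to V^{m+j}/\fg(v,w)\to V^m/\fg v\to0
$$
shows that its slice is zero. Hence $V^{m+j}$ is generically polystable.

(2) A generic sample of size $m\geq n$ has trivial stabilizer, so $\mlt_e\leq n$ by Lemma~\ref{lem:popov}. It suffices to show that $\mlt_b=1$ implies $\mlt_e\leq n-1$.

If $\mlt_b=1$, then $G_{\SL}$ has a nonconstant invariant on $V$. Being reductive, it also has a nonconstant invariant $f$ on $V^*$. A generic sample of size $n-1$ spans the kernel of a generic $\xi\in V^*$. The Lie algebra of its stabilizer in $G_{\SL}$ consists of operators of the form $u\otimes\xi$. Invariance of $f$ under such an operator says that $\eta(u)\cdot(\partial_\xi f)(\eta)=0$ for all $\eta\in V^*$. Since $\partial_\xi f\neq0$ for generic $\xi$, we get $u=0$. So the stabilizer is finite, and Lemma~\ref{lem:popov} applies. The model of Theorem~\ref{thm:examples}(1) attains the bound.

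(3) An invariant on $V^m$ is also an invariant on $V^{m+1}$. So the likelihood is almost surely bounded exactly when $m\geq\mlt_b$, and the DKH property can fail only if $\mlt_b\leq m<\mlt_e$. It holds for even $m$ by Theorem~\ref{thm:main}. If it held for an odd $m$ in this range, part (1) would give $\mlt_e\leq m$, a contradiction.

We turn to the last assertion. If $\mlt_b<\mlt_e$, then the DKH property fails at $\mlt_e-1$. For a scale-closed model, $\mlt_e$ is therefore even.

Conversely, the unrestricted model $\PD_b$ has thresholds $(b,b)$. Let $e>b$ be even, and let the symplectic similitude group of $K^{3e}$ act diagonally on $(K^{3e})^3$. A sample of size $m$ consists of $3m$ vectors. By Theorem~\ref{thm:examples}(1), this model has an almost surely bounded likelihood for every $m$, and almost surely has no MLE exactly when $m$ is odd and $m<e$.

Take the product of this model with $\PD_b$. The product is scale-closed. Its log-likelihood is the sum of those of the two factors, so it is bounded, or attains its maximum, exactly when both summands do. Its thresholds are therefore $(b,e)$.
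\end{proof}

\begin{thebibliography}{99}

\bibitem{AKRS} C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal, {\it Invariant theory and scaling algorithms for maximum likelihood estimation}, {\tt arXiv:2003.13662}.

\bibitem{AVE} E.~M.~Andreev, E.~B.~Vinberg and A.~G.~Elashvili, {\it Orbits of greatest dimension in semi-simple linear Lie groups}, Funct. Anal. Appl.~{\bf 1} (1967), 257--261.

\bibitem{Anisimov} A.~B.~Anisimov, {\it On stability of diagonal actions and tensor invariants}, {\tt arXiv:1101.0053}.

\bibitem{Birkes} D.~Birkes, {\it Orbits of linear algebraic groups}, Ann. of Math.~{\bf 93} (1971), 459--475.

\bibitem{CBH} W.~Crawley-Boevey and M.~P.~Holland, {\it Noncommutative deformations of Kleinian singularities}, Duke Math. J.~{\bf 92} (1998), 605--635.

\bibitem{DK} J.~Dadok and V.~Kac, {\it Polar representations}, J. Algebra~{\bf 92} (1985), 504--524.

\bibitem{DM} H.~Derksen and V.~Makam, {\it Maximum likelihood estimation for matrix normal models via quiver representations}, {\tt arXiv:2007.10206}.

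\bibitem{DMW} H.~Derksen, V.~Makam and M.~Walter, {\it Maximum likelihood estimation for tensor normal models via castling transforms}, {\tt arXiv:2011.03849}.

\bibitem{DKH} M.~Drton, S.~Kuriki and P.~Hoff, {\it Existence and uniqueness of the Kronecker covariance MLE}, Ann. Statist.~{\bf 49} (2021), no.~5; {\tt arXiv:2003.06024}.

\bibitem{Dynkin} E.~B.~Dynkin, {\it Semisimple subalgebras of semisimple Lie algebras}, Amer. Math. Soc. Transl. Ser.~2, {\bf 6} (1957), 111--244.

\bibitem{Elashvili} A.~G.~Elashvili, {\it Stationary subalgebras of points of the common state for irreducible linear Lie groups}, Funct. Anal. Appl.~{\bf 6} (1972), 139--148.

\bibitem{FM} C.~Franks and V.~Makam, {\it iPCA and stability of star quivers}, {\tt arXiv:2302.09658}.

\bibitem{GG} S.~Garibaldi and R.~M.~Guralnick, {\it Generic stabilizers for simple algebraic groups}, {\tt arXiv:2105.09486}.

\bibitem{Luna} D.~Luna, {\it Sur les orbites ferm\'ees des groupes alg\'ebriques r\'eductifs}, Invent. Math.~{\bf 16} (1972), 1--5.

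\bibitem{Maffei} A.~Maffei, {\it A remark on quiver varieties and Weyl groups}, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)~{\bf 1} (2002), 649--686.

\bibitem{Popov} V.~L.~Popov, {\it Stability criteria for the action of a semisimple group on a factorial manifold}, Math. USSR Izv.~{\bf 4} (1970), 527--535.

\bibitem{PV} V.~L.~Popov and E.~B.~Vinberg, {\it Invariant theory}, Algebraic Geometry IV, Encyclopaedia Math. Sci.~{\bf 55}, Springer, 1994.

\bibitem{SK} M.~Sato and T.~Kimura, {\it A classification of irreducible prehomogeneous vector spaces and their relative invariants}, Nagoya Math. J.~{\bf 65} (1977), 1--155.

\end{thebibliography}
\end{document}
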